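# The Cost of Compiling Recurrent Graph Neural Networks into Fixed-Point Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet's Ratchet nets are recurrent GNNs that compile into the modal μ-calculus by way of a finite table. We determine the worst-case cost of this compilation over finite directed graphs. For infinitely many $m$, a net with $m+1$ totally ordered limit embeddings and $O(m)$ table rows, one per atomic type and aggregate, requires formulas with $2^{\Omega(m)}$ fixed-point operators. This is optimal up to the base of the exponential. A net with one neuron, five atomic types and $b$ fractional bits per bias requires $2^{2^{\Omega(b)}}$ operators, at least $2^{511}$ for $b=16$. The bounds hold against the whole μ-calculus, even if the formula only has to tell the net's largest output from its smallest. They are caused by cycles: on acyclic graphs the same nets have formulas with $\mathrm{poly}(m)$ distinct subformulas. Finally, for clipped max-aggregation nets with matrix entries in $\{0,\frac12,1,2\}$, being a Ratchet net is undecidable.

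## 1 Introduction

A formula extracted from a graph neural network (GNN) can serve as an explanation only if it can be written down. Bonet (2026) isolates a class of recurrent GNNs with set-based aggregation, the Ratchet nets, and compiles them into the modal μ-calculus $L\mu$ in three stages. The weights determine a table over the finite *vocabulary* of limit embeddings. The table yields a system with one fixed-point equation per embedding. Bekič elimination then turns the system into a closed formula. The last stage may be exponential, and Bonet records this as the caveat to the compiler's linear size bounds.

We ask whether any compiler can do better, and there is reason to expect so. A table is a very explicit object: $n$ Boolean equations can generate $2^n$ limit embeddings, so a lower bound exponential in the number of equations need not be superpolynomial in the table. Conversely, a table over $m$ embeddings manipulates only $\log m$ bits per vertex, and eliminating $O(\log m)$ equations costs only a polynomial factor. We show that this argument succeeds on acyclic graphs and fails on general ones. Our results are as follows.

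- **An optimal lower bound in terms of the table.** For infinitely many $m$, a net with eight atomic types and $m+1$ totally ordered embeddings needs formulas of length $2^{\Theta(m)}$. With simultaneous fixed points of arity $w$, it needs $2^{\Theta(m/w)}$ of them. No system with fewer than $m$ equations suffices, however large the equations are (Theorem 9).
- **A hard neuron.** A net of width one with $b$ fractional bits per bias needs at least $2^{2^b/(8b)-1}$ fixed-point operators (Theorem 8).
- **A gap between acyclic and cyclic inputs.** On acyclic graphs these nets are described by $O(\log m)$ equations and, with shared subformulas, by formulas of size polynomial in $m$ (Proposition 3). The lower bounds allow the same sharing.
- **A limit on checking weights.** Clipped max-aggregation nets with non-negative integer matrices, integer biases and zero initialization are Ratchet nets. Once the matrix entry $\frac12$ is allowed, membership is undecidable and formula length has no computable bound in terms of the weights (Theorem 10).

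The lower bounds apply to formulas with both modalities and arbitrary alternation, although the compiler uses a much smaller fragment. The main step shows that any formula for such a net must retrace the net's table, keeping a separate subformula for each threshold.

**Roadmap.** Sections 2 and 3 fix the setting and give the upper bounds. Section 4 states the lower bound and applies it to two families of nets. Section 5 concerns the passage from weights to tables. Related work and conclusions follow, and the proofs are in the appendix.

## 2 Nets, Tables and Formulas

Graphs are finite and directed, and may have loops. Each vertex $u$ has an atomic type $\mathrm{atp}(u)$ from a finite set. Our nets start from the zero embedding in $\mathbb R^W$ and update all vertices synchronously by

$$\mathrm{Net}(\alpha,z,S)=\mathrm{clip}(A_\alpha z+B_\alpha\max S+C_\alpha).$$

Here $\alpha$ is the type of the vertex, $z$ is its embedding, and $S$ is the set of its successors' embeddings. The maximum is componentwise, $\max\emptyset=0$, and clip truncates each register to $[0,1]$.

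We recall Bonet's terminology. The *table* entry $\mathcal T(\alpha,S)$ is the limit of $z\mapsto\mathrm{Net}(\alpha,z,S)$ iterated from $0$. The *vocabulary* is the topological closure of the set of embeddings that $\mathcal T$ generates, beginning with $S=\emptyset$. A converging net is *regular* if the limit at each vertex is $\mathcal T$ applied to its type and its successors' limits. The *game* starts each vertex at $\mathcal T(\alpha,\emptyset)$ and iterates $\mathcal T$ over the graph. It is *admissible* if it has the same limits as the net. A *Ratchet net* is a converging regular net with finite vocabulary and an admissible game, such that, for some order on the vocabulary, runs of the game are non-decreasing and the table is monotone.

Call a net *positive* if all $A_\alpha$ and $B_\alpha$ are non-negative; the biases are arbitrary. Its runs are non-decreasing and bounded, so they converge. By Bonet's theorem on monotone nets and its corollary, a positive net is regular, and it is a Ratchet net exactly when its vocabulary is finite.

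**Formulas.** Formulas are built from $\top$, $\bot$, atomic types, negated atomic types and variables, using $\land,\lor,\Diamond,\Box$ and fixed points. We allow simultaneous fixed points. A *block* of arity $j$ is an expression

$$H=\eta(X_1,\dots,X_j).(\delta_1,\dots,\delta_j),\qquad \eta\in\{\mu,\nu\}.$$

The formula $H.X_i$ denotes the $i$-th component of the least ($\mu$) or greatest ($\nu$) solution of the equations $X_i=\delta_i$. The arity of a formula is the largest arity of its blocks. Thus $L\mu$ consists of the formulas of arity at most one, whose blocks are the usual fixed-point operators. A system of least-fixed-point equations is a single block.

A closed formula is *clean* if each variable is bound by just one block, which may occur many times. We count *distinct* blocks and subformulas of clean formulas, so repetition is free. This is the standard convention for subformula size (Kupke, Marti, and Venema 2020). Renaming makes any formula clean without changing its length. Our lower bounds therefore also bound the length, and the number of operator occurrences, of arbitrary closed formulas.

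## 3 Ladder Nets

The hard nets have totally ordered vocabularies.

**Definition 1 (Ladder nets).** A *ladder net of height* $m\ge2$ is a Ratchet net with vocabulary $e_0\prec\dots\prec e_m$ and table

$$\mathcal T(\alpha,S)=e_{f_\alpha(c)},\qquad c=\max(\{0\}\cup\{i\mid e_i\in S\}),$$

where each $f_\alpha$ is a non-decreasing self-map of $\{0,\dots,m\}$. One atomic type $\star$ has $f_\star\equiv m$. The others, called *letters*, have $f_\alpha(0)=0$.

With $k$ atomic types, the table has $k(m+1)$ rows, one per type and aggregate. This is the reduced table that Bonet uses for totally ordered vocabularies.

Let $\mathrm{val}(u)$ be the index of the limit embedding at $u$. By admissibility, val is the least solution of

$$\mathrm{val}(u)=f_{\mathrm{atp}(u)}\big(\max\{\mathrm{val}(v)\mid u\to v\}\big).\tag{1}$$

Hence the sets $X_i=\{u\mid \mathrm{val}(u)\ge i\}$, for $1\le i\le m$, form the least solution of

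$$X_i=\star\lor\bigvee_\alpha\big(\alpha\land\Diamond X_{c(\alpha,i)}\big).\tag{2}$$

Here $\alpha$ ranges over the letters with $f_\alpha(m)\ge i$, and $c(\alpha,i)$ is the least $c$ with $f_\alpha(c)\ge i$. This is Bonet's system with its redundant parts removed. Elimination gives the baseline.

**Proposition 2 (All graphs).** For a ladder net of height $m$ with $k$ atomic types, and every $w\ge1$, each query $\mathrm{val}\ge i$ has a clean formula of arity at most $w$ with fewer than $2^{\lceil m/w\rceil}$ blocks. It also has an $L\mu$ formula of length $k^{O(m)}$.

On acyclic graphs, a formula can wait until all successors are evaluated and then write the value in binary.

**Proposition 3 (Acyclic graphs).** Over acyclic graphs, each of these queries is defined by a formula whose only block has $2\lceil\log_2(m+1)\rceil$ variables. It is also defined by a clean $L\mu$ formula with fewer than $4(m+1)^2$ operators and $O(m^3(k+\log m))$ distinct subformulas.

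## 4 The Lower Bound

A closed formula *separates* a ladder net if, on every graph, it is true wherever $\mathrm{val}=m$ and false wherever $\mathrm{val}=0$. Nothing is required at other vertices. Every formula for a query $\mathrm{val}\ge i$ with $1\le i\le m$ separates the net.

**Definition 4 (Table graph).** The *table graph* $G$ of a ladder net has vertices $1,\dots,m$. It has an edge $c\xrightarrow{\alpha}c'$ whenever $\alpha$ is a letter and

$$f_\alpha(c'-1)<f_\alpha(c')=c.$$

It is *$r$-robust* if, after deleting any set of edges containing at most $r$ of each letter, some strongly connected component has more than $m/2$ vertices.

An edge says that a vertex of type $\alpha$ gets value $c$ from a successor of value $c'$, and from no smaller one. An edge is determined by its letter and its head $c'$.

**Theorem 5 (Lower bound).** Let a ladder net of height $m$ have a strongly connected table graph $G$, and let $\varphi$ be a clean formula that separates the net.

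1. If $G$ is $r$-robust and $\varphi$ has arity at most $w$, then $\varphi$ has at least $2^{\lfloor r/w\rfloor}$ blocks.
2. If $f_\alpha$ is the identity for some letter $\alpha$, then $\varphi$ has at least $m$ variables.

The proof compares $G$ with the *formula graph* $D$ of $\varphi$. The nodes of $D$ are the variables and the distinct subformulas of $\varphi$, including those in the bodies of its blocks. Edges lead from Boolean and modal formulas to their arguments, from $H.X_i$ to $X_i$, and from $X_i$ to its body $\delta_i$. Let $N$ be the number of nodes. Every cycle of $D$ contains a variable. A walk *meets* a block if it visits one of the block's variables.

A *trace* of a walk in $G$ is a walk in $D$ cut into consecutive non-empty pieces, one assigned to each successive edge of the given walk. The trace is *faithful* if no node lies in two pieces assigned to different edges with the same letter.

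**Lemma 6 (Tracing).** If $G$ is strongly connected and the clean formula $\varphi$ separates the net, then every finite walk in $G$ has a faithful trace.

This lemma excludes binary encodings, in which one variable serves many thresholds. Its proof lays the walk along a long path and adds edges back to the beginning of the path, without changing any value. A subformula that served two thresholds would let a play of the evaluation game restart along these edges. The parity condition shows that restarts cannot remain possible forever.

**Lemma 7 (Halving).** Every non-empty set $K$ of blocks of a clean formula contains a block $H$ with the following property. Each walk in $D$ that meets only blocks of $K\setminus\{H\}$ can be cut into at most $N$ intervals, each meeting at most $|K|/2$ blocks.

By faithfulness, a walk keeps its trace away from $H$ by avoiding at most $w$ edges of each letter. Robustness allows this to be repeated $\lfloor r/w\rfloor$ times, and each repetition halves the number of blocks met.

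Theorem 5 also holds for the graded μ-calculus, the logic of Bollen et al. (2025). Replace each vertex by more copies than any grade in the formula, and each edge by all edges between the copies. Values do not change, and graded modalities now act as ordinary ones or as constants. By bisimulation invariance, making these replacements in a separating formula gives an ungraded separating formula.

### 4.1 Examples

**One neuron.** Let $m=2^b$ with $b\ge1$. Take width one, $A_\alpha=0$ and $B_\alpha=2$ for all types, and the following biases.

| Type | Bias $C_\alpha$ | $f_\alpha(c)$, before truncation to $[0,m]$ |
|---|---|---|
| $\star$ | $1$ | $2c+m$ |
| $a_1$ | $0$ | $2c$ |
| $a_2$ | $-2^{-b}$ | $2c-1$ |
| $a_3$ | $-1$ | $2c-m$ |
| $a_4$ | $-1-2^{-b}$ | $2c-m-1$ |

**Theorem 8 (One neuron).** This is a ladder net with vocabulary $\{0,\frac1m,\dots,1\}$. Every clean $L\mu$ formula that, on all graphs, is true where the net outputs $1$ and false where it outputs $0$ has at least $2^{2^b/(8b)-1}$ distinct fixed-point operators.

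The reason is that the table graph contains a de Bruijn graph. For $b=16$ the net runs exactly in single-precision arithmetic, and the bound is $2^{511}$. By Proposition 2, doubly exponential growth in $b$ is the right order.

**Matching the upper bound.** De Bruijn graphs lose a factor $\log m$ in the exponent. To remove it we need an expander whose edges come from finitely many order-preserving maps. The monotone expanders of Bourgain and Yehudayoff (2013) are such graphs.

**Theorem 9 (Optimality).** There is $\delta>0$ such that, for infinitely many $m$, some positive ladder net of height and width $m$, with eight atomic types and all parameters in $\{0,1\}$, has the following property. Every clean formula that separates it has at least $m$ variables and, if its arity is at most $w$, at least $2^{\lfloor\delta m/w\rfloor}$ blocks.

For these nets, system (2) has exactly the minimum number of equations, and Proposition 2 is optimal at every arity up to the constant in the exponent.

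## 5 From Weights to Tables

So far the table was given. A positive net with integer matrices and biases has only Boolean embeddings, so its vocabulary has at most $2^W$ elements. Bonet leaves open which weights give Ratchet nets in general. There is no effective answer, even for half-integers.

**Theorem 10 (Undecidability).** Consider positive nets with matrix entries in $\{0,\frac12,1,2\}$ and integer biases, with the width and the atomic types part of the input. It is undecidable whether such a net is a Ratchet net. For those that are, no computable function of the net bounds the lengths of the shortest formulas for the queries "the limit embedding is $e$".

## 6 Related Work

**Recurrent GNNs and logic.** Bonet (2026) proves the upper bounds from which we start, together with a barrier on which queries the nets compute. Our bounds concern queries that they do compute. Bollen et al. (2025) compile in the opposite direction, from the graded μ-calculus into halting GNNs.

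**Bruse, Friedmann, and Lange (2015)** flatten $n$ equations at a cost of $2^{n-1}$, and Proposition 2 is a variant of that bound. They also show that a polynomial-time flattening of general systems would solve parity games in polynomial time. They and Kupke, Marti, and Venema (2020) give examples on which particular translations grow exponentially. Theorem 9 is unconditional, covers all separating formulas, and is measured against a deterministic table, which can be exponentially larger than an equation system.

**Berwanger, Grädel, and Lenzi (2007)** prove that the variable hierarchy of $L\mu$ is strict, by showing that formulas for certain simulation types must reflect the cycle structure of a given graph. This is the closest precedent for Lemma 6. Their measure is the number of reusable variable names, whereas we count distinct fixed points. Playing a strategy for a true instance against one for a false instance is the idea behind formula-size games (Karchmer and Wigderson 1990; Adler and Immerman 2003; Hella and Vilander 2019).

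**Regular expressions.** The deduction of Theorem 5 from the two lemmas adapts McNaughton's (1967) method for star height and Gruber and Holzer's (2008) use of graph connectivity to bound expression size. An accepting run of an automaton supplies a trace directly. For formulas with conjunction, boxes and greatest fixed points, obtaining a faithful trace is the main difficulty.

**Saturated linear systems.** Storing unbounded memory in the digits of a clipped register is classical (Siegelmann and Sontag 1995). Theorem 10 must in addition use non-negative matrices and control the maxima of unrelated configurations.

## 7 Conclusions

The exponential stage of the net-to-logic compiler cannot be avoided, even for totally ordered vocabularies and with the whole μ-calculus as target. Simultaneous fixed points of arity $w$ divide the worst-case exponent by $\Theta(w)$. A single neuron already lies beyond any feasible closed formula.

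The bounds have limits. They are exponential in the table indexed by aggregates; a table listing every subset of the vocabulary is itself exponential in $m$. Sharing is covered for clean formulas, while for other formulas we bound length and operator occurrences. The proof also relies on directed edges. It does not settle the cost over undirected graphs or with backward modalities.

---

## Appendix for Section 3: Ladder Nets

**Lemma A (Elimination).** Consider $n$ least-fixed-point equations whose right-hand sides have no blocks and at most $s$ distinct subformulas each. The components of the solution have jointly clean formulas of arity at most $w$ with, in total, fewer than $2^{\lceil n/w\rceil}$ blocks and $O(2^{\lceil n/w\rceil}ws)$ distinct subformulas.

*Proof.* We allow free parameters and use induction on $\lceil n/w\rceil$. If $n\le w$, one block suffices. Otherwise split off a tuple $Y$ of $w$ variables, with right-hand sides $\zeta$. Let $\theta(Y)$ solve the other equations with $Y$ as parameters, and put $H=\mu Y.\zeta(\theta(Y),Y)$.

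By Bekič's principle (Arnold and Niwiński 2001), the solution consists of the components $H.Y$ and of $\theta'(H.Y)$, where $\theta'$ is $\theta$ with fresh bound variables. This uses two copies of $\theta$, one further block and $O(ws)$ further subformulas. ∎

**Proof of Proposition 2.** The first claim is Lemma A applied to (2).

For the second, let $\zeta_i$ be the right-hand side for $X_i$. Define $X_i$ by $\mu X_i.\zeta_i$, replacing each other variable by its solution in the system without the $i$-th equation. Each $\zeta_i$ has at most $k$ variable occurrences. The length for $n$ equations thus satisfies $\lambda(n)\le k\lambda(n-1)+O(k)$. ∎

**Proof of Proposition 3.** Write $c[j]$ for the $j$-th of the $\lceil\log_2(m+1)\rceil$ bits of $c$. Take variables $Y_{j,0},Y_{j,1}$ and define

$$\mathrm{eq}_c=\bigwedge_jY_{j,c[j]},\qquad \mathrm{le}_0=\mathrm{eq}_0,\qquad \mathrm{le}_c=\mathrm{le}_{c-1}\lor\mathrm{eq}_c.$$

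Put $\mathrm{top}_0=\Box\,\mathrm{le}_0$, and $\mathrm{top}_c=\Diamond\mathrm{eq}_c\land\Box\,\mathrm{le}_c$ for $c\ge1$. Consider the system

$$Y_{j,a}=\bigvee\{\alpha\land\mathrm{top}_c\mid f_\alpha(c)[j]=a\},$$

where $\alpha$ ranges over all atomic types and $0\le c\le m$.

On an acyclic graph, every solution makes $Y_{j,a}$ true at $u$ exactly when $\mathrm{val}(u)[j]=a$. This follows from (1) by induction on the longest path from $u$, since by induction $\mathrm{top}_c$ holds exactly when the successors' maximum is $c$. So $\bigvee_{c\ge i}\mathrm{eq}_c$ defines the query.

Each equation has $O(m(k+\log m))$ distinct subformulas. Lemma A with $w=1$ gives the second claim. ∎

## Appendix for Section 4: The Lower Bound

We use the evaluation game of $\varphi$ on a graph, which is unrelated to the net's game. Its positions are pairs $(\psi,u)$ of a node of $D$ and a vertex. Moves follow the edges of $D$. At a modal node the vertex moves to a successor, and elsewhere it stays. Eve chooses at $\lor$ and $\Diamond$, Adam chooses at $\land$ and $\Box$, and a player who cannot move loses. At a literal or constant, Eve wins exactly when it is true.

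The variables of a block share a positive priority, odd for $\mu$ and even for $\nu$, with larger priorities for longer blocks. Other nodes have priority $0$. Eve wins an infinite play if the largest priority seen infinitely often is even.

We need two standard facts (Emerson and Jutla 1991; Arnold and Niwiński 2001). First, Eve wins $(\varphi,u)$ exactly when $\varphi$ holds at $u$. Second, every position has a winner, and each player has one positional strategy that wins from all positions won by that player.

### Proof of Lemma 6

Extend the given walk to a closed walk of length $p$ that starts at $1$ and passes through $m$. Repeat it periodically:

$$1=c_0\xrightarrow{\alpha_0}c_1\xrightarrow{\alpha_1}c_2\xrightarrow{\alpha_2}\cdots$$

It suffices to find a faithful trace of one period. Put $L=2^Np$, and choose $n\ge2L+Np$ with $c_n=m$.

**Step 1: the graph.** There are three kinds of vertices.

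- For $0\le t<n$, the *path vertex* $u_t$ has type $\alpha_t$ and *level* $\mathrm{lev}(u_t)=c_{t+1}$.
- The vertex $u_n$ has type $\star$ and no successors.
- For each letter $\alpha$ and $0\le c\le m$, the *decoy* $d_{\alpha,c}$ has type $\alpha$ and level $c$.

Define $h(u_n)=m$, and $h(y)=f_{\mathrm{atp}(y)}(\mathrm{lev}(y))$ for $y\ne u_n$. Thus $h(u_t)=c_t$. The *home* vertices are the decoys and $u_0,\dots,u_{L-1}$. The edges are

- $u_t\to u_{t+1}$ for $t<n$, and
- $y\to z$ whenever $y\ne u_n$, $z$ is a home vertex and $h(z)\le\mathrm{lev}(y)$.

In particular, each $d_{\alpha,0}$ is a successor of every vertex except $u_n$.

Every edge $y\to z$ satisfies $h(z)\le\mathrm{lev}(y)$. So the right-hand side of (1), evaluated at $h$, is at most $h$, and therefore $\mathrm{val}\le h$. Downward induction along the path gives $\mathrm{val}(u_t)\ge c_t$. Hence

$$\mathrm{val}(u_t)=c_t,\qquad \mathrm{val}(d_{\alpha,0})=0.\tag{3}$$

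**Step 2: profiles repeat.** The *profile* of a vertex $y$ is the set of nodes $\psi$ such that Eve wins $(\psi,y)$.

Suppose two vertices have the same type and the same set of successor profiles. Then they have the same profile. Indeed, each modal node has the same winner at both. The winner of any other position at one vertex can copy the winning strategy at the other vertex until a modal node is reached, and win from there. If no modal node is reached, the two plays have the same outcome.

Among the $2^N+1$ vertices $u_n,u_{n-p},\dots,u_{n-L}$, two have the same profile. Call them $u_a$ and $u_{a+s}$, so that $a\ge n-L$, $0<s\le L$ and $p\mid s$. For $t<a$, the vertices $u_t$ and $u_{t+s}$ have the same type and level. By downward induction, they have the same profile for all $t\le a$. Reducing $t$ modulo $s$ gives:

> **(P)** For each $t\le n-L$, some home vertex $z$ with $h(z)=c_t$ has the profile of $u_t$.

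**Step 3: an order on conflicts.** Fix positional winning strategies for both players. A finite play is *good* if the winner of its first position follows the fixed strategy. All positions of a good play have the same winner.

A *conflict* is a triple $(\psi,y,z)$ such that $y,z\ne u_n$ have the same type, and $(\psi,y)$ and $(\psi,z)$ have different winners. For two conflicts, write

$$(\psi,y,z)>(\psi',y',z')$$

if there are good plays from $(\psi,y)$ to $(\psi',y')$ and from $(\psi,z)$ to $(\psi',z')$ that each have at least one move and have the same largest priority. The two plays may visit different nodes and have different lengths.

This relation is transitive, by concatenation. It is also irreflexive. Otherwise, repeating the two closed plays forever would give infinite plays that have the same largest priority and are won by different players. So $>$ is a strict order on a finite set. It is unchanged by swapping the two vertices in all conflicts.

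**Step 4: rounds.** From a conflict $(\psi,y,z)$, move through $D$ in both plays at once. At a disjunction, follow Eve's strategy at the vertex where she wins. At a conjunction, follow Adam's strategy at the vertex where he wins. At a variable or a node $H.X$, take the only edge.

Both plays are good, so each move gives a smaller conflict. No literal or constant is reached, since $y$ and $z$ have the same type. Hence we reach a node $\Diamond\chi$ or $\Box\chi$. We call the sequence of nodes from $\psi$ to this modal node the *round* of the conflict.

The player who chooses at the modal node wins at exactly one of $y,z$. Call that vertex the *leader* and the other the *follower*. The player's strategy selects a successor $v$ of the leader and wins $(\chi,v)$. The opponent wins $(\chi,v')$ for every successor $v'$ of the follower. Therefore:

> **(R1)** No successor of the follower has the profile of $v$.
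>
> **(R2)** Moving the leader to $v$, and the follower to any successor with the type of $v$, gives a smaller conflict at $\chi$, provided $v\neq u_n$.

**Step 5: a minimal conflict.** Choose $t<p$ with $c_t=m$. By (3) and separation, $(\varphi,u_t,d_{\alpha_t,0})$ is a conflict between home vertices. Let $\kappa$ be minimal among all conflicts between home vertices.

> **Claim.** In the round of any conflict $\kappa'\le\kappa$, the leader is some $u_t$ with $t\ge L-1$, and it moves to $u_{t+1}$. If $t<n-L$, the follower has level less than $c_{t+1}$.

Suppose the leader moved to a home vertex, of type $\beta$. By (R2), moving the follower to $d_{\beta,0}$ would give a conflict between home vertices below $\kappa$, contrary to minimality. The only other edges are $u_t\to u_{t+1}$ with $t\ge L-1$. This proves the first assertion.

Now let $t<n-L$. A follower of level at least $c_{t+1}$ would, by (P), have a successor with the profile of $u_{t+1}$. This contradicts (R1) and proves the Claim.

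**Step 6: the trace.** The leader of $\kappa$ is a home vertex, so by the Claim it is $u_{L-1}$. We may assume it is listed first. Put

$$y_t=d_{\alpha_t,\,c_{t+1}-1}.$$

By Definition 4, $h(y_t)\le c_t-1=\mathrm{lev}(y_{t-1})$, so $y_{t-1}\to y_t$ is an edge. Since $c_L=1$, we have $h(y_L)=0$, so $y_L$ is a successor of the follower of $\kappa$.

A decoy never leads in a conflict below $\kappa$. Repeated use of the Claim and (R2) therefore gives conflicts

$$\kappa>(\psi_L,u_L,y_L)>(\psi_{L+1},u_{L+1},y_{L+1})>\cdots$$

for all indices below $L+Np\le n-L$. Their rounds concatenate to a walk in $D$. Assign the round with index $t$ to the edge $c_t\xrightarrow{\alpha_t}c_{t+1}$. This is a trace of $N$ periods.

The largest priority seen since $\kappa$ never decreases along this walk, and it takes at most $N$ values. It is therefore constant throughout one of the $N$ periods. We show that the trace of this period is faithful.

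Suppose a node $\psi$ occurs in rounds $t$ and $t'$ of this period, with $\alpha_t=\alpha_{t'}$. Starting from $\kappa$, stop the first play at $(\psi,u_t)$ and the second at $(\psi,y_{t'})$. Both plays are good, and they have the same largest priority. Hence $(\psi,u_t,y_{t'})$ is a conflict below $\kappa$.

By the Claim, its leader is $u_t$ and

$$c_{t'+1}-1=\mathrm{lev}(y_{t'})<c_{t+1}.$$

Exchanging $t$ and $t'$ gives $c_{t+1}=c_{t'+1}$. The two edges have the same letter and head, so they are equal. ∎

### Proof of Lemma 7

Say that a node is *inside* a block $H$ if each of its occurrences in $\varphi$ lies within an occurrence of $H$. The list of variables at the head of a block counts as an occurrence of those variables. The formulas $H.X$ are not inside $H$.

Write $H'\sqsubseteq H$ if $H'=H$, or if every occurrence of $H'$ lies within an occurrence of $H$. This is a partial order. By cleanness, a variable of $H'$ is inside $H$ exactly when $H'\sqsubseteq H$.

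A walk in $D$ can be followed in the text of $\varphi$ from any occurrence of its first node: a variable leads to its body in the block occurrence that binds it. Such a walk enters an occurrence of $H$ only by an edge $H.X\to X$. It leaves only from a variable of an enclosing block, which is longer than $H$.

Let $Z$ be a strongly connected subgraph of $D$. We need two facts.

**(a)** *If $Z$ does not meet $H$, then all or none of its nodes are inside $H$.* Otherwise, follow a walk in $Z$ from an occurrence outside $H$ to a node inside $H$. It enters an occurrence of $H$, and so visits a variable of $H$.

**(b)** *If $H'$ is a longest block that $Z$ meets, then all nodes of $Z$ are inside $H'$.* Otherwise, start from an occurrence outside $H'$ and repeat a closed walk through all of $Z$. The walk enters an occurrence of $H'$ from some node $H'.X$. It never leaves, since it meets no longer block. Yet it returns to $H'.X$, which cannot occur within $H'$.

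Call $H\in K$ *heavy* if more than half of the blocks $H'\in K$ satisfy $H'\sqsubseteq H$. Choose a $\sqsubseteq$-minimal heavy block $H$, or any block of $K$ if none is heavy.

Consider a walk that meets only blocks of $K\setminus\{H\}$. The subgraph it traverses has at most $N$ strongly connected components, and the walk visits each during a single interval. Let $Z$ be a component that meets some block, and let $H'$ be a longest such block. By (b), every block that $Z$ meets is $\sqsubseteq H'$.

If $H'$ is not heavy, $Z$ meets at most $|K|/2$ blocks. If $H'$ is heavy, then so is $H$, and $H'\not\sqsubseteq H$ by minimality. By (a), no node of $Z$ is inside $H$. So $Z$ meets no block $\sqsubseteq H$, and it meets fewer than $|K|/2$ blocks. ∎

### Proof of Theorem 5

**Claim 1.** Put $q=\lfloor r/w\rfloor$. For a subgraph $G'$ of $G$, call a walk *$(G',\ell)$-complete* if it contains every walk of $G'$ of length at most $\ell$ as a contiguous segment.

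Set $\ell_q=N+1$. For $j=q-1,\dots,0$, choose $\ell_j\ge\ell_{j+1}$ so large that every strongly connected subgraph $G'$ with an edge has a closed $(G',\ell_{j+1})$-complete walk of length at most $\ell_j/N$. This is possible because there are finitely many subgraphs.

Take a $(G,\ell_0)$-complete walk $P_0$, and fix a faithful trace of it by Lemma 6. A block *owns* an edge if one of its variables occurs in a piece assigned to that edge. By faithfulness, each block owns at most $w$ edges of each letter.

For $j=0,\dots,q$ we construct

- a set $R_j$ containing at most $jw$ edges of each letter, and
- a $(G_j,\ell_j)$-complete segment $P_j$ of $P_0$, where $G_j$ is the strongly connected component of $G-R_j$ with more than $m/2$ vertices.

Robustness guarantees that $G_j$ exists. It has at least two vertices, and hence walks of every length. Let $K_j$ be the set of blocks met by the trace of $P_j$. This trace has more than $N$ pieces, so it contains a cycle, and $K_j\neq\emptyset$.

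Start with $R_0=\emptyset$. Given stage $j<q$, apply Lemma 7 to $K_j$ to obtain $H$. Let $R_{j+1}$ consist of $R_j$ and the edges that $H$ owns. The graph $G_{j+1}$ is strongly connected in $G-R_j$ and intersects $G_j$, so $G_{j+1}\subseteq G_j$.

Choose a closed $(G_{j+1},\ell_{j+1})$-complete walk $C$ in $G_{j+1}$ of length at most $\ell_j/N$. Its $N$-fold repetition is a segment of $P_j$. The trace of this segment meets only blocks of $K_j\setminus\{H\}$.

Lemma 7 cuts that trace in at most $N-1$ places, so the trace of some copy of $C$ is not cut. Take this copy as $P_{j+1}$. Then $|K_{j+1}|\le|K_j|/2$.

It follows that $|K_0|\ge2^q|K_q|\ge2^q$.

**Claim 2.** The identity letter gives a loop at each vertex of $G$. Take a walk that, for each vertex, traverses its loop $N+1$ times in a row, and take a faithful trace. Each of these $m$ stretches of the trace contains a cycle of $D$, and hence a variable. The loops are different edges with the same letter, so the $m$ variables are distinct. ∎

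### Proof of Theorem 8

The net is positive, and on multiples of $1/m$ its table is the one displayed. Whenever $j\in\{0,1,m,m+1\}$ and $1\le2c-j\le m$, the condition of Definition 4 gives an edge from $2c-j$ to $c$. After subtracting $1$ from all vertex names, these edges are

$$y\to\lfloor y/2\rfloor\qquad\text{and}\qquad y\to\lfloor y/2\rfloor+m/2.$$

They form the de Bruijn graph on $b$-bit strings, which is strongly connected. The vocabulary contains $0$ and $1$, and it contains the tail of an edge whenever it contains the head. It is therefore $\{0,\frac1m,\dots,1\}$, and the net is a ladder net.

We bound robustness by the usual routing argument. In the de Bruijn graph, each ordered pair of vertices is joined by exactly one walk of length $b$. All in-degrees and out-degrees are $2$, so an edge lies on at most $b2^{b-1}=bm/2$ of these walks.

Suppose a deletion leaves no component with more than $m/2$ vertices. Then at least $m^2/4$ unordered pairs lie in different components, and each is disconnected in at least one direction. So at least $m/(2b)$ edges were deleted.

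There are four letters, so $G$ is $r$-robust for $r=\lceil m/(8b)\rceil-1$. Apply Theorem 5 with $w=1$. ∎

### Proof of Theorem 9

We use the theorem of Bourgain and Yehudayoff (2013), in the form with three maps due to Dujmović, Sidiropoulos, and Wood (2016, Theorem 2):

> There is $\varepsilon>0$ such that, for infinitely many $m$, there are strictly increasing partial maps $g_1,g_2,g_3$ on $\{1,\dots,m\}$ with $|g_1(S)\cup g_2(S)\cup g_3(S)|\ge(1+\varepsilon)|S|$ whenever $|S|\le m/2$.

Take seven letters: the three maps, their inverses, and the identity. For a letter $g$, let

$$f_g(c)=\max\big(\{0\}\cup\{g(i)\mid i\le c,\ i\in\mathrm{dom}\,g\}\big).$$

**The net.** Let $e_c\in\{0,1\}^m$ have exactly its first $c$ registers equal to $1$. Set all $A_\alpha=0$. For $\star$, take $B_\star=0$ and $C_\star=e_m$. For a letter $g$, take $C_g=0$. Row $i$ of $B_g$ has a single $1$, in the least column $c$ with $f_g(c)\ge i$, and is zero if there is no such column. The net is positive and maps the aggregate $e_c$ to $e_{f_g(c)}$.

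For $c\in\mathrm{dom}\,g$ we have $f_g(c-1)<f_g(c)=g(c)$, which gives an edge $g(c)\to c$. The inverse letter gives the opposite edge. Thus every set $S$ of at most $m/2$ vertices has at least $\varepsilon|S|$ incoming edges and at least $\varepsilon|S|$ outgoing edges. In particular the graph is strongly connected. As in Theorem 8, the vocabulary is $\{e_0,\dots,e_m\}$, so this is a ladder net.

**Robustness.** Suppose a deletion leaves no component with more than $m/2$ vertices. List the components in topological order. Some initial segment has a union $S$ with $m/4\le|S|\le3m/4$, and no remaining edge enters $S$.

Expansion, applied to the smaller of $S$ and its complement, shows that at least $\varepsilon m/4$ edges entered $S$ before the deletion. So $G$ is $r$-robust whenever $7r<\varepsilon m/4$.

Take $\delta=\varepsilon/29$ and $r=\lfloor\delta m\rfloor$. Both parts of Theorem 5 apply. ∎

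## Appendix for Section 5: From Weights to Tables

**Proof of Theorem 10.** Consider a deterministic two-counter machine started with empty counters. Its transitions are triples $(p,\mathit{op},q)$. The operation increments a counter, decrements a positive counter, or checks that a counter is zero. It is undecidable whether the machine reaches only finitely many configurations. This follows from Minsky's (1967) simulation, applied to a machine that counts its steps.

**The net.** There is a register $s_q$ for each state, registers $x_i,\bar x_i$ for each counter, and two error registers $g$ and $e$. The *code* of configuration $(q,n_1,n_2)$ has

$$s_q=1,\qquad x_i=2^{-n_i},\qquad \bar x_i=1-2^{-n_i},$$

and all other registers equal to $0$.

One atomic type constantly outputs the initial code, which is a Boolean vector. There is also a type for each transition $(p,\mathit{op},q)$. Writing $M$ for the aggregate and $z$ for the current embedding, this type computes the following values before clipping.

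- Register $s_q$ gets $M[s_p]$, and the other state registers get $0$.
- If counter $i$ is incremented, $(x_i,\bar x_i)$ gets $\big(\frac12M[x_i],\ M[\bar x_i]+\frac12M[x_i]\big)$. If it is decremented, the pair gets $\big(2M[x_i],\ 2M[\bar x_i]-1\big)$. Otherwise the pair is copied from $M$.
- Register $g$ gets $2M[x_i]-1$ if counter $i$ is decremented, and $0$ if neither counter is.
- To each of these values we add $2z[e]$.
- Register $e$ gets $z[e]+z[g]+\Delta$.

Here

$$\Delta=M[s_p]+2\sum_{p'\ne p}M[s_{p'}]+\sum_{i=1,2}\big(M[x_i]+M[\bar x_i]\big)-3,$$

with a further summand $M[\bar x_i]$ if the transition checks that counter $i$ is zero. All matrix entries and biases have the required form.

**The table.** For a transition type, there are four cases.

1. If $M=\mathbf 0$, the limit is $\mathbf 0$.
2. If $M$ is the code of a configuration in which the transition is enabled, then $\Delta=0$ and $g,e$ stay at $0$. The limit is the code of the next configuration.
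3. If $M$ is a code in which the transition is disabled, then either $\Delta>0$, or $\Delta=0$ and $g$ becomes $1$.
4. If $M$ is the all-ones vector $\mathbf 1$, or the maximum of two or more distinct codes, then $\Delta>0$. Indeed, the sum of the state registers and the two sums $M[x_i]+M[\bar x_i]$ are all at least $1$, and one of them exceeds $1$.

In cases 3 and 4, register $e$ rises to $1$. Every other register then has value at least $1$ before clipping, so the limit is $\mathbf 1$.

The table therefore generates all codes of reachable configurations, and nothing else except possibly $\mathbf 0$ and $\mathbf 1$. The net is positive, so it is a Ratchet net exactly when finitely many configurations are reachable. This proves undecidability.

**Formula length.** By regularity, each reachable code is the limit at the head of some path. Different codes therefore need inequivalent formulas. By counting formulas up to renaming of variables, a computable bound on their length would give a computable bound on the number of reachable configurations, valid whenever that number is finite. Running the machine until it halts, repeats a configuration or exceeds this bound would then decide finiteness, a contradiction. ∎
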